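# Counting the Edges That Leave a Geodesic Gives a Short Proof of the Boundary Oversquashing Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Powers of the normalised adjacency matrix limit how strongly one node can influence another in a message passing neural network (MPNN). For sparse random graphs, Rubin, Loomba and Jones bounded the expected entry of the $r$-th power between two nodes, given that they are $r$ steps apart. Their derivation uses an asymptotic distribution of geodesic lengths, approximate independence of conditioned degrees, a Poisson limit and a four-case enumeration of walks. In this paper we give a short proof that needs none of these. A geodesic has no chords, so its weight depends only on the numbers of edges leaving its nodes, and for a fixed path these numbers are exactly independent. What remains is $1-x\le e^{-x}$, two union bounds and Jensen's inequality. We obtain both the bound and its tightness at large degrees, with explicit finite-size errors and no assumption about a giant component. We also show that a non-degeneracy condition used tacitly in the original argument cannot be omitted.

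## 1 Introduction

**Message passing on graphs.** Let $G$ be a simple undirected graph on $n$ nodes, with adjacency matrix $\mathbf A$ and degrees $D_v$. An MPNN starts from input features $\mathbf H^{(0)}_v$ and computes

$$\mathbf H_v^{(s)}=\phi_s\Big(\mathbf H_v^{(s-1)},\ \sum_u \hat A_{vu}\,\psi_s\big(\mathbf H_v^{(s-1)},\mathbf H_u^{(s-1)}\big)\Big).\tag{1}$$

Unless stated otherwise, $\hat A_{uv}:=(D_uD_v)^{-1/2}$ on edges and $\hat A_{uv}:=0$ elsewhere.

**Bottlenecks in random graphs.** If nodes $i$ and $j$ are at distance $\lambda_{ij}=r$, then $j$ can first affect $i$ at layer $r$, and $[\hat{\mathbf A}^r]_{ij}$ controls the size of the effect [2]. Small values signal *oversquashing* [3]. When $G$ has independent edges with probabilities $\mathbf P:=\mathbb E[\mathbf A]$, the *boundary oversquashing* is

$$Q:=\mathbb E\big[[\hat{\mathbf A}^r]_{ij}\,\big|\,\lambda_{ij}=r\big].$$

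Let $\langle\mathbf D\rangle$ be the diagonal matrix of expected degrees and put $g(d):=d^{-1}-d^{-2}(1-e^{-d})$. Theorem 3 of Rubin, Loomba and Jones [1] asserts that, when $\mathbf P=O(n^{-1})$, the quantity $Q$ is asymptotically at most

$$R:=\frac{\big[\langle\mathbf D\rangle^{-1/2}\,\mathbf P\,\big(g(\langle\mathbf D\rangle)\mathbf P\big)^{r-1}\langle\mathbf D\rangle^{-1/2}\big]_{ij}}{[\mathbf P^r]_{ij}},\tag{2}$$

and that this bound becomes tight as the expected degrees grow. We take this as the main theorem of [1]: it is the geodesic result of that paper's title, and the source of its analytic predictions for homophily.

**Prior work.** On a fixed graph, oversquashing has been bounded through curvature [2] and through path counts and degrees [4]. The ensemble result of [1] relies on the geodesic length distribution of Loomba and Jones [5]. Its authors later incorporated the ensemble analysis into a signal-to-noise framework [6]. Our comparison is with the proof in [1], and we know of no shorter earlier one.

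From [1] we keep the expansion over paths, and the observation that a path adds one to the degrees of its ends and two to those of its interior. Computing negative moments by integrating a generating function is due to Chao and Strawderman [7]; see also [8]. Union bounds over paths are standard for inhomogeneous random graphs [9].

**Our contributions.** We prove the bound and its tightness from first principles, as a two-sided inequality at finite $n$; see Sec. 2. We then identify the ensembles to which the asymptotic statement applies; see Sec. 3. Definitions, statements and proofs are in Appendices A, B and C. The whole proof of the main theorem is in Appendix C.1, and it invokes no result from the references.

## 2 Edges leaving a path are exactly independent

**Avoiding the conditioning.** Much of the work in [1] goes into describing degrees given that $\lambda_{ij}=r$. We never describe that conditional law. Instead we write

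$$Q=\frac{F}{\mathbb P(\lambda_{ij}=r)},\qquad F:=\mathbb E\big[[\hat{\mathbf A}^r]_{ij}\,\mathbb 1\{\lambda_{ij}=r\}\big].$$

To bound $F$, we use the event $\lambda_{ij}=r$ once, to see that every contributing walk is a chordless path, and then discard it. The remaining factors depend on disjoint sets of node pairs, so the expectation factorises exactly. The function $g$ appears directly as

$$g(d)=\int_0^1 t\,e^{-(1-t)d}\,dt,\tag{3}$$

which is checked by integrating by parts.

**What is removed.** Each ingredient of the earlier proof is dropped or replaced by an elementary inequality.

| Ingredient in [1] | Here |
|---|---|
| Geodesic length distribution of [5], and a Bayes inversion | A union bound over detours |
| Approximate independence of conditioned degrees | Exact independence |
| Poisson limit and Poisson series | $1-x\le e^{-x}$, integrated |
| Four classes of index sequences | Positivity, and a union bound over loops |
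| AM–GM with an independent Poisson copy, for tightness | Jensen's inequality |

## 3 The bound holds whenever paths outweigh self-intersecting walks

**A tacit condition.** Both matrix products in Eq. (2) sum over all walks, whereas $Q$ sees only paths. The argument in [1] treats the difference as negligible, and its Eq. (23) replaces the denominator $\mathbb P(\lambda_{ij}=r)$ by $[\mathbf P^r]_{ij}$. For *every* sparse ensemble in which that replacement is valid, Corollary 1.1 gives

$$\Big(1+\frac{2}{d_{\min}}\Big)^{-r}-o(1)\ \le\ \frac QR\ \le\ 1+o(1),\tag{4}$$

where $d_{\min}$ is the least expected degree. The right inequality is the bound of [1], and the left one is its tightness.

The replacement is valid as soon as $[\mathbf P^r]_{ij}\gg n^{-2}$. This includes the case treated in [1], where paths are counted as contributing order $n^{-1}$. At order $n^{-2}$ the bound itself can fail (Proposition 2).

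**No giant component is needed.** Ref. [1] also asks that each node lie on the giant component with probability $1-o(1)$. If $P_{uv}\le C/n$, a node is isolated with probability at least $(1-C/n)^n$, so this requires $C$ to grow. We drop the assumption, and cover growing $C$ as well as constant $C$.

## 4 Conclusion

The boundary oversquashing bound follows from the independence of the edges leaving a path, together with the rarity of short detours and loops. Neither a limit law for degrees nor the global geometry of the graph is needed. Since every step is a finite inequality, the shorter proof also supplies error terms.

## A Definitions

Throughout, edges are independent, after conditioning on any latent node variables. The matrix $\mathbf P$ is symmetric with zero diagonal, and the expected degrees $d_v:=\sum_uP_{uv}$ are positive. Fix $r\ge1$ and nodes $i\ne j$ with $Z:=[\mathbf P^r]_{ij}>0$.

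**Definition 1 (Walks and their weights).** *A walk is any sequence of nodes $\gamma=(k_0,\dots,k_r)$ with $k_0=i$ and $k_r=j$. It is a path if its nodes are distinct. Put*

$$p_\gamma:=\prod_{a=1}^{r}P_{k_{a-1}k_a},\qquad w_\gamma:=\frac1{\sqrt{d_id_j}}\prod_{a=1}^{r-1}g(d_{k_a}).$$

Multiplying out the matrices in Eq. (2) gives $\sum_{\text{walks}}p_\gamma=Z$ and $\sum_{\text{walks}}p_\gamma w_\gamma=RZ$.

**Definition 2 (Error parameters).** *With $m:=\binom{r+1}2$, let*

$$\varepsilon:=\max_{u,v}\sum_{s=1}^r[\mathbf P^s]_{uv},\qquad \rho:=\frac1Z\sum_{\text{non-paths}}p_\gamma,\qquad \eta:=m\varepsilon+\rho,$$

*where the maximum includes $u=v$.*

Thus $\varepsilon$ measures sparsity, and $\rho$ is the share of $Z$ carried by self-intersecting walks.

## B Theorems

**Theorem 1 (Boundary oversquashing at finite size).** *We have $\rho\le m\varepsilon^2/Z$. If $\eta<1$, then $\mathbb P(\lambda_{ij}=r)>0$ and*

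$$\Big(1+\frac2{d_{\min}}\Big)^{-r}R-\eta\ \le\ Q\ \le\ \frac{e^{r^2\varepsilon}}{1-\eta}\,R.\tag{5}$$

**Corollary 1.1 (Sparse ensembles; Theorem 3 of [1]).** *Fix $r$, let $n\to\infty$, and suppose that all $P_{uv}\le C/n$, with $C\ge2$. Then Eq. (4) holds in each of the following cases:*

*(a) $C$ is constant and $\mathbb P(\lambda_{ij}=r)/Z\to1$. The latter is automatic if $r\le2$ or $n^2Z\to\infty$.*

*(b) $C$ may depend on $n$, and $n^2Z/C^{3r}\to\infty$.*

**Interpretation for Corollary 1.1.** The upper bound needs no assumption of large degrees. The relative gap is at most $2r/d_{\min}+o(1)$, so the bound becomes an asymptotic equality as the graph and its degrees grow. In a stochastic block model with a fixed block matrix and blocks of linear size, every nonzero $Z$ has order $n^{-1}$, so case (a) applies.

The remaining statements are complements, and the main proof does not use them.

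**Proposition 1 (The exact gap).** *In case (a), $Q=(1+o(1))\,\kappa(d_i)\kappa(d_j)R$, where*

$$\kappa(d):=\sqrt{\frac d\pi}\int_0^1\frac{e^{-(1-t)d}}{\sqrt{-\log t}}\,dt$$

*increases to $1$ as $d\to\infty$.*

**Proposition 2 (The scale $n^{-2}$ is sharp).** *For $r=3$ there are ensembles with $\mathbf P=O(n^{-1})$, arbitrarily large $d_{\min}$ and $Z=\Theta(n^{-2})$ for which $\liminf Q/R>1$.*

For completeness we also give a direct form of the deterministic result of [1] that links matrix powers to MPNNs. Write the inputs as $\mathbf H^{(0)}_v=\boldsymbol\mu_{c_v}+\boldsymbol\epsilon_v$, where $c_v$ is the class of node $v$. The *mean signal sensitivity* is $\bar{\mathcal S}^{(\ell)}_\mu:=\frac1n\sum_v\sup\sum_c\|\partial\mathbf H_v^{(\ell)}/\partial\boldsymbol\mu_c\|^2$. Here the supremum is over inputs and the norm is the Euclidean (Frobenius) norm.

**Proposition 3 (Signal sensitivity; Theorem 2 of [1] in matrix form).** *Let $\hat{\mathbf A}$ in Eq. (1) be any entrywise nonnegative matrix. Suppose that the Jacobians of each $\phi_s$ in its two arguments have norms at most $\alpha_1,\alpha_2$, and those of each $\psi_s$ at most $\beta_1,\beta_2$. Put $\mathbf K:=\alpha_1\mathbf I+\alpha_2\beta_1\operatorname{diag}(\hat{\mathbf A}\mathbf 1)+\alpha_2\beta_2\hat{\mathbf A}$. Then, for $\ell\ge1$,*

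$$\bar{\mathcal S}^{(\ell)}_\mu\le\frac1n\sum_{u,v:\ c_u=c_v}\big[(\mathbf K^T)^\ell\mathbf K^\ell\big]_{uv}.$$

Multiplying out the two powers gives the sum of weighted homophilies displayed in [1].

## C Proofs

### C.1 Main

**Theorem 1 (restated).** *We have $\rho\le m\varepsilon^2/Z$. If $\eta<1$, then $\mathbb P(\lambda_{ij}=r)>0$ and $(1+2/d_{\min})^{-r}R-\eta\le Q\le e^{r^2\varepsilon}R/(1-\eta)$.*

*Proof.* For a path $\gamma$, let $I_\gamma$ indicate that all its edges are present. Let $X_a$ count the neighbours of $k_a$ outside $\gamma$, and set

$$W_\gamma:=\frac1{\sqrt{(X_0+1)(X_r+1)}}\prod_{a=1}^{r-1}\frac1{X_a+2}\ \le 1.$$

The variables $I_\gamma,X_0,\dots,X_r$ depend on disjoint sets of node pairs, so they are independent. If $\lambda_{ij}=r$, every walk present in $G$ is a geodesic, hence a path without chords. Therefore

$$[\hat{\mathbf A}^r]_{ij}=\sum_{\text{paths}}I_\gamma W_\gamma\qquad\text{on the event }\lambda_{ij}=r.\tag{6}$$

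**Numerator.** Since $\mathbb E X_a\ge d_{k_a}-r\varepsilon$, the inequality $1-x\le e^{-x}$ gives, for $0\le t\le1$,

$$\mathbb E\,t^{X_a}=\prod_{u\notin\gamma}\big(1-(1-t)P_{k_au}\big)\le e^{r\varepsilon}e^{-(1-t)d_{k_a}}.\tag{7}$$

Integrating over $[0,1]$ against $dt$ and against $t\,dt$, and using Eq. (3),

$$\mathbb E\frac1{X_a+1}\le\frac{e^{r\varepsilon}}{d_{k_a}},\qquad \mathbb E\frac1{X_a+2}\le e^{r\varepsilon}g(d_{k_a}).$$

By independence, and $\mathbb E\sqrt Y\le\sqrt{\mathbb EY}$ at the two ends, we get $\mathbb EW_\gamma\le e^{r^2\varepsilon}w_\gamma$. All terms are nonnegative, so we may drop the event in Eq. (6) and then enlarge the sum from paths to walks:

$$F\le\sum_{\text{paths}}p_\gamma\,\mathbb EW_\gamma\le e^{r^2\varepsilon}RZ.\tag{8}$$

**Denominator.** A *detour* of $\gamma$ is a simple path in $G$, of length at most $r$, that joins two distinct nodes of $\gamma$ and uses no edge of $\gamma$. Let $B_\gamma$ indicate that a detour exists. It is independent of $I_\gamma$. A union bound over the $m$ pairs of end nodes gives $\mathbb EB_\gamma\le m\varepsilon$.

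Any other simple path from $i$ to $j$ of length at most $r$ contains a detour: follow it from its first edge not in $\gamma$ until it next meets $\gamma$. So if $I_\gamma(1-B_\gamma)=1$, then $\gamma$ is the unique geodesic from $i$ to $j$. These events are disjoint for different $\gamma$, and hence

$$(1-\eta)Z\le(1-m\varepsilon)\sum_{\text{paths}}p_\gamma\le\mathbb P(\lambda_{ij}=r)\le\sum_{\text{paths}}p_\gamma=(1-\rho)Z.\tag{9}$$

Eqs. (8) and (9) prove the upper bound on $Q$.

**Tightness.** For any walk put $\tilde w_\gamma:=\big((d_i+2)(d_j+2)\big)^{-1/2}\prod_{a=1}^{r-1}(d_{k_a}+2)^{-1}$. Since $g(d)\le1/d$, we have $(1+2/d_{\min})^{-r}w_\gamma\le\tilde w_\gamma\le1$. For a path, Jensen's inequality in each factor and $\mathbb EX_a\le d_{k_a}$ give $\mathbb EW_\gamma\ge\tilde w_\gamma$. Keeping only the paths without detours in Eq. (6),

$$F\ge\sum_{\text{paths}}\mathbb E\big[I_\gamma(1-B_\gamma)W_\gamma\big]\ge\sum_{\text{paths}}p_\gamma(\tilde w_\gamma-m\varepsilon)\ge\sum_{\text{walks}}p_\gamma\tilde w_\gamma-\eta Z.\tag{10}$$

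As $Q\ge F/Z$ by Eq. (9), the lower bound follows.

**Loops.** A non-path has $k_a=k_b$ for one of at most $m$ pairs $a<b$, and $b-a<r$ because $i\ne j$. The walks with this coincidence have total weight

$$\sum_v[\mathbf P^a]_{iv}[\mathbf P^{b-a}]_{vv}[\mathbf P^{r-b}]_{vj}\le\varepsilon\,[\mathbf P^{r-(b-a)}]_{ij}\le\varepsilon^2.$$

Thus $\rho Z\le m\varepsilon^2$. □

**Corollary 1.1 (restated).** *Eq. (4) holds in cases (a) and (b).*

*Proof.* Since $[\mathbf P^s]_{uv}\le C^s/n$, we have $\varepsilon\le rC^r/n$. Also $d_v\le C$, the function $g$ is decreasing by Eq. (3), and $g(C)\ge C^{-1}-C^{-2}\ge(2C)^{-1}$. So $R$, being an average of the $w_\gamma$, is at least $(2C)^{-r}$. By Eq. (5) and $\varepsilon\le\eta$, it suffices to show that $C^r\eta\to0$.

In case (a), $\varepsilon\to0$, so Eq. (9) shows that the hypothesis is equivalent to $\rho\to0$. This gives $\eta\to0$. If $r\le2$ then $\rho=0$, because $\mathbf P$ has zero diagonal. If $n^2Z\to\infty$ then $\rho\le m\varepsilon^2/Z\to0$.

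In case (b), $Z\le\varepsilon$ gives $\eta\le2m\varepsilon^2/Z=O\big(C^{2r}/(n^2Z)\big)$, so again $C^r\eta\to0$. □

### C.2 Supplementary

*Proof of Proposition 1.* We have $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$, and $\sum_uP_{uv}^2\le C^2/n$. Together with Eq. (7), this gives $\mathbb E\,t^{X_a}=(1+O(n^{-1}))\,e^{-(1-t)d_{k_a}}$, uniformly in $t$ and $\gamma$. Integrate against $t\,dt$ at interior nodes. At the ends use

$$(x+1)^{-1/2}=\pi^{-1/2}\int_0^1t^x(-\log t)^{-1/2}\,dt.$$

We obtain $\mathbb EW_\gamma=(1+O(n^{-1}))\,\kappa(d_i)\kappa(d_j)w_\gamma$.

Because $e^{-d}\le\kappa(d)/\sqrt d\le1$, the product $\kappa(d_i)\kappa(d_j)w_\gamma$ lies between a positive constant and $1$ for every walk. The first inequalities of Eqs. (8) and (10) place $F$ within $m\varepsilon Z$ of $\sum_{\text{paths}}p_\gamma\mathbb EW_\gamma$. Since $\varepsilon,\rho\to0$, it follows that $F=(1+o(1))\,\kappa(d_i)\kappa(d_j)RZ$. Dividing by $\mathbb P(\lambda_{ij}=r)$ gives the formula for $Q$.

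Finally, substituting $y=(1-t)d$ gives

$$\kappa(d)=\frac1{\sqrt\pi}\int_0^d\frac{e^{-y}}{\sqrt{-d\log(1-y/d)}}\,dy.$$

As $d$ grows, $-d\log(1-y/d)$ decreases to $y$. By monotone convergence, $\kappa(d)$ increases to $\Gamma(\frac12)/\sqrt\pi=1$. □

*Proof of Proposition 2.* Fix $d\ge7$ and let $q\to\infty$. Take five consecutive layers $\{i\},S_1,S_2,S_3,\{j\}$ of sizes $1,2q,q,2q,1$. Give edge probability $d/q$ to every pair in consecutive layers, to the pair $ij$, and to one pair $uv$ with $u\in S_1$ and $v\in S_3$. All other pairs have probability zero. The expected degrees in the five layers tend to $2d,d,4d,d,2d$.

The only path of length three with positive weight is $\gamma=(i,u,v,j)$. The other walks of positive weight are $(i,x,i,j)$ for $x\in S_1$, $(i,j,x,j)$ for $x\in S_3$, and $(i,j,i,j)$. Hence

$$Z=(4q+2)(d/q)^3=\Theta(n^{-2}),\qquad R\to\frac{g(d)g(2d)}{2d}\le\frac1{4d^3}.$$

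On the other hand, $\mathbb P(\lambda_{ij}=3)\le p_\gamma$. The first two inequalities of Eq. (10) do not require $\eta<1$, and they give

$$Q\ge\tilde w_\gamma-m\varepsilon\to\frac1{(2d+2)(d+2)^2}.$$

Thus $\liminf Q/R\ge2d^3/\big((d+1)(d+2)^2\big)$. This exceeds $1$ for $d\ge7$, and tends to $2$ as $d$ grows. □

*Proof of Proposition 3.* Fix a class $c$ with indicator vector $\mathbf 1_c$. Set $\mathbf y^{(0)}:=\mathbf 1_c$, and $y^{(s)}_v:=\|\partial\mathbf H_v^{(s)}/\partial\boldsymbol\mu_c\|$ for $s\ge1$. Differentiating Eq. (1), as in [1, 2] but directly in $\boldsymbol\mu_c$, gives

$$y_v^{(s)}\le\alpha_1y_v^{(s-1)}+\alpha_2\sum_u\hat A_{vu}\big(\beta_1y_v^{(s-1)}+\beta_2y_u^{(s-1)}\big)=[\mathbf K\mathbf y^{(s-1)}]_v.$$

For $s=1$ this uses that $\partial\mathbf H^{(0)}_v/\partial\boldsymbol\mu_c$ is the identity if $c_v=c$, and zero otherwise. Hence $\mathbf y^{(\ell)}\le\mathbf K^\ell\mathbf 1_c$ entrywise, for all inputs. Squaring and summing gives $\bar{\mathcal S}^{(\ell)}_\mu\le\frac1n\sum_c\|\mathbf K^\ell\mathbf 1_c\|^2$, which is the stated bound. □
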